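# How short can parallel MCMC runs be under a geometric drift condition?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Markov chain satisfies a geometric drift condition towards a one-step small set, with known constants, and $f^2\le V$, where $V$ is the drift function. The stationary mean of $f$ is estimated from $m$ independent runs of length $\ell$, started at a common point with a bounded value of $V$. We find an explicit $\rho<1$ such that the smallest $\ell$ guaranteeing precision $\varepsilon$ with confidence $1-\alpha\ge7/8$ is $T=\log(1/\varepsilon)/\log(1/\rho)$, up to an additive $O(\log\log(1/\varepsilon))$. The lower bound holds for every estimator and every number of runs. The upper bound is attained by an average whose weights are fitted to the output by a linear program. It needs no reversibility, aperiodicity or identification of regenerations. For estimators that see only the values of $f$, and lengths from just above $T$ up to $\varepsilon^{-2}$, the necessary and sufficient number of runs has order $\log(1/\alpha)/(\varepsilon^2(\ell-T))$. When the drift constant $K$ is large, no average with fixed weights attains the optimal length in mean square.

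*Keywords:* MCMC estimation, burn-in, parallel runs, drift condition, mean square error, minimax lower bounds.

## 1. Introduction

Posterior expectations are integrals $I=\int f\,d\pi$ with respect to a distribution that usually cannot be sampled directly. Markov chain Monte Carlo (MCMC) simulates a chain with transition kernel $P$ and invariant law $\pi$, and reports
$$\hat I_{t,n}=\frac1n\sum_{i=t}^{t+n-1}f(X_i).\tag{1.1}$$
Łatuszyński and Niemiro [13] assumed a drift condition and gave, for unbounded $f$, explicit values of $t$ and $n$ for which this estimator satisfies
$$\mathbb P(|\hat I-I|\le\varepsilon)\ge1-\alpha.\tag{1.2}$$
They reduced the total cost to order $\varepsilon^{-2}\log(1/\alpha)$ by taking a median of several shorter runs, each of length of order $\varepsilon^{-2}$. They also argued that burn-in should be chosen for the estimation problem and need not be a time to stationarity.

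We ask how far the shortening of runs can go. On parallel hardware, the length of a run is the waiting time. Averaging many runs after a burn-in already gives a length of order $\log(1/\varepsilon)$, with a coefficient set by the convergence rate of the chain. We determine the best possible coefficient, which can be much smaller.

Deletion of the initial transient in parallel simulation was studied by Glynn and Heidelberger [6], and Brown [3] gives nonasymptotic bounds for many short chains under a drift condition. Chan and Yue [4] compare (1.1) with other linear estimators. For one long run, [12] improves [13] to a bound whose leading term is the true asymptotic variance. Unbiased estimators [8] avoid burn-in bias but require a coupling and runs of random length.

Roberts and Tweedie [16] obtained a rate $\rho_{RT}$ for the tail of the regeneration time. Baxendale [1] proved that reversible positive chains converge at that rate (see also [9]), and Qin and Hobert [15] showed that this is nearly optimal for such chains. Other chains can converge far more slowly [1, Section 3.1]. For them one has weaker convergence bounds [1, 2] and bounds on the essential spectral radius [7]. We show that *estimation* at a rate $\rho\le\rho_{RT}$ is possible for every chain satisfying the drift condition, and that $\rho$ cannot be lowered.

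Our approach starts from the equilibrium delay of renewal theory. It supplies a weighting of the run, depending on the unknown kernel, whose bias decays at rate $\rho$. We fit weights to the output and compare them with these ideal weights by commuting two convolutions. This comparison is borrowed from adaptive signal denoising, where it appears in the work of Juditsky and Nemirovski [11]. Fitting a filter to cancel unknown modes goes back to Prony and Padé.

Section 2 defines $\rho$ and collects lemmas. Section 3 gives the estimator and upper and lower bounds on the mean square error, including an exact asymptotic minimax risk. Section 4 treats (1.2). Section 5 shows what is lost by using fixed weights.

### 1.1. Notation and Basic Definitions

We write $Qg(y)=\int g(z)Q(y,dz)$, $\mu g=\int g\,d\mu$, $|g|_V=\sup|g|/V$ and $f_c=f-I$. The asymptotic variance is $\sigma^2=\lim_n n\operatorname{Var}_\pi\hat I_{0,n}$. The $L^2$ norm of a random variable is $\|\cdot\|$, and $MSE(\hat I)=\|\hat I-I\|^2$.

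The data are $m$ independent runs $X^{(j)}_0,\dots,X^{(j)}_{\ell-1}$, all started at a point $x$. We distinguish two kinds of estimators. Both may be randomized and may depend on the numerical parameters of the problem.

- An *output estimator* sees only the numbers $f(X_i^{(j)})$. The estimators of [13] are of this kind.
- A *general estimator* also sees the states and the regeneration indicators of the split chain. It knows everything about the model except $P$.

## 2. A Drift Condition and Preliminary Lemmas

Fix $\lambda\in(0,1)$, $K>1$ and $\tilde\beta\in(0,1]$. Unless stated otherwise, constants $c,c_0,c_1,\dots$ and $O(\cdot)$ terms depend only on these three numbers.

**Assumption 2.1.** There are a set $C$, a probability measure $\nu$ and a function $V\ge1$ such that:

- (A.1) $P(y,\cdot)\ge\tilde\beta\nu$ for $y\in C$.
- (A.2) $PV\le\lambda V$ outside $C$, and $PV\le K$ on $C$.

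Let $\mathcal M$ be the class of models $(P,V,C,\nu,f,x)$, on arbitrary state spaces, that satisfy Assumption 2.1, $f^2\le V$ and $V(x)\le K/\lambda$.

In [1, 13] one also assumes strong aperiodicity, (A.3) $\tilde\beta\nu(C)\ge\beta>0$. Our upper bounds do not use it. Our lower bounds in Sections 3 and 4 remain valid under it for any $\beta\le\tilde\beta$ with $\beta<1$, with constants that may depend on $\beta$.

We now define $\rho$. If $\tilde\beta=1$, put $\rho=\lambda$. Otherwise write
$$J:=\frac{K-\tilde\beta}{1-\tilde\beta}=(1-\theta)\lambda^{-(k-1)}+\theta\lambda^{-k},\qquad k\in\{1,2,\dots\},\quad\theta\in[0,1),$$
and put
$$\kappa(\gamma)=(1-\tilde\beta)\big[(1-\theta)\gamma^{-k}+\theta\gamma^{-k-1}\big],\qquad\rho=\min\{\gamma\in[\lambda,1):\kappa(\gamma)\le1\}.$$
If $\rho>\lambda$, then $\kappa(\rho)=1$. Jensen's inequality gives
$$\rho\le\rho_{RT}=\max\{\lambda,(1-\tilde\beta)^{1/\alpha_1}\},\qquad\alpha_1=1+\frac{\log J}{\log(1/\lambda)},\tag{2.1}$$
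with equality when $\alpha_1$ is an integer. For the contracting normals example of [13], $\lambda\approx0.663$, $K\approx2.408$, $\tilde\beta\approx0.344$ and $\rho\approx0.894$.

Let $v\ge\max\{V(x),(K-\lambda)/(1-\lambda)\}$, and note that $v\ge K$. On $\mathcal M$ we take $v=\max\{K/\lambda,(K-\lambda)/(1-\lambda)\}$. Put $F=|f_c^2|_V^{1/2}$, assumed finite, and
$$R(y,\cdot)=P(y,\cdot)-\tilde\beta1_C(y)\nu.$$
The first lemma refines the Jensen argument of [16] by using the fact that time is discrete.

**Lemma 2.2.** *Under Assumption 2.1, for $\gamma\in(\rho,1)$,*
$$R^n1\le\rho^nV,\qquad R^nV\le(\rho^n+Kn\rho^{n-1})V\le\frac{K\gamma^n}{\gamma-\rho}V.$$
*The unique invariant law is $\pi=\mu^{-1}\sum_{j\ge0}\nu R^j$, where $\mu=\sum_j\nu R^j1$. Moreover $\pi V\le v$ and $P^nV(x)\le v$.*

*Proof.* Let $\varphi$ on $[1,\infty)$ interpolate the points $(\lambda^{-j},\rho^{-j})$, $j\ge0$, linearly. Since $\rho\ge\lambda$, it is increasing and concave, and $1\le\varphi(y)\le y$. Also $\varphi(\lambda y)=\rho\varphi(y)$ for $y\ge1/\lambda$.

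Outside $C$ we have $\lambda V\ge PV\ge1$, so $R\varphi(V)\le\varphi(\lambda V)=\rho\varphi(V)$. On $C$ the kernel $R$ has mass $1-\tilde\beta$, and $RV\le K-\tilde\beta$. Hence $R\varphi(V)\le(1-\tilde\beta)\varphi(J)=\rho\kappa(\rho)\le\rho$ there if $\tilde\beta<1$, while $R\varphi(V)=0$ if $\tilde\beta=1$. Thus $R^n1\le\rho^n\varphi(V)\le\rho^nV$.

The second bound follows by induction from $RV\le\rho V+K$. The third follows from $n\rho^{n-1}\le(\gamma^n-\rho^n)/(\gamma-\rho)$.

The set $C$ is nonempty because $V\ge1$. So $\nu V\le K/\tilde\beta$, and the series defines a probability measure with $\pi V<\infty$. It is invariant because $\sum_j\nu R^j(1-R1)=1$. Any invariant law $\pi'$ satisfies $\pi'=\pi'R^n+\tilde\beta\pi'(C)\sum_{j<n}\nu R^j$, and $\pi'R^n1\to0$, so $\pi'=\pi$. The last two claims follow from $PV\le\lambda V+K-\lambda$. ∎

**Lemma 2.3.** *Under Assumption 2.1, $\sigma^2\le32F^2Kv/(1-\rho)^3$, and for all $t,n\ge0$,*
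$$\Big\|\sum_{i=t}^{t+n-1}f_c(X_i)\Big\|\le\sigma\sqrt n+\frac{23Fv^2}{(1-\rho)^3}.$$

*Proof.* Bounds of this form appear in [12]; we include a short derivation. Let $g=\sum_jR^jf_c$. Use $R^jV^{1/2}\le(R^jV)^{1/2}$ and Lemma 2.2 with $\gamma=(1+\rho)/2$ to get $g^2\le G^2V$, where $G^2=32F^2K/(1-\rho)^3$. Since $\nu g=\mu\pi f_c=0$, we have $g-Pg=f_c$. The sum therefore equals
$$g(X_t)-g(X_{t+n})+\sum_{i=t}^{t+n-1}\big(g(X_{i+1})-Pg(X_i)\big).$$
The martingale increments have conditional variance $\psi(X_i)$, where $\psi=Pg^2-(Pg)^2$. So $\sigma^2=\pi\psi\le G^2v$ and $|\psi-\sigma^2|\le G^2vV$.

Likewise, $h=\sum_jR^j(\psi-\sigma^2)$ satisfies $h-Ph=\psi-\sigma^2$ and $|h|\le2G^2vKV/(1-\rho)^2$. Hence
$$\sum_{i=t}^{t+n-1}\mathbb E\psi(X_i)\le n\sigma^2+\frac{4G^2v^2K}{(1-\rho)^2}.$$
The required norm is at most $\sigma\sqrt n+2G\sqrt v+2Gv\sqrt K/(1-\rho)$. Now use $K\le v$ and $4\sqrt{32}<23$. ∎

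The next lemma provides the ideal weights. It holds even for periodic chains.

**Lemma 2.4.** *Under Assumption 2.1, let $q_j=\nu R^j1/\mu$. Put $a_i=P^if_c(x)$ for $i\ge0$ and $a_i=a_0$ for $i<0$. Then $\sum_{j>i}q_j\le v\rho^{i+1}$ for $i\ge0$. For every integer $i$ and every $\gamma\in(\rho,1)$,*
$$\Big|\sum_{j\ge0}q_ja_{i-j}\Big|\le B\gamma^i,\qquad B=\frac{2Fv^3}{(\gamma-\rho)^2(1-\gamma)}.$$

*Proof.* The tail sum equals $\pi R^{i+1}1$, which gives the first claim. For $i<0$ the second follows from $|a_0|\le Fv\le B$.

Define sequences indexed by $n\ge0$:
$$e_n=R^n1(x),\quad e'_n=R^nf_c(x),\quad q'_n=\nu R^nf_c/\mu,$$
and $u_0=0$, $u_n=\tilde\beta P^{n-1}(x,C)$. Apply $P^n=R^n+\sum_{j=1}^nP^{j-1}(P-R)R^{n-j}$ to the functions $1$ and $f_c$. With $*$ denoting convolution on $\{0,1,\dots\}$ and $\mathbf 1$ the constant sequence,
$$\mathbf 1=e+\mu\,u*q,\qquad a=e'+\mu\,u*q'.$$
Eliminating $u$ gives $q*a=q*e'+q'*(\mathbf 1-e)$. Since $\sum_nq'_n=\pi f_c=0$,
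$$(q*a)_i=(q*e')_i-(q'*e)_i-\sum_{j>i}q'_j.$$

By Lemma 2.2 and $\nu V/\mu\le\pi V$, both $e_n$ and $q_n$ are at most $v\rho^n$. Both $|e'_n|$ and $|q'_n|$ are at most $FKv\gamma^n/(\gamma-\rho)$. The terms $q_ja_{i-j}$ with $j>i$ contribute at most $Fv^2\gamma^i$ in total. The whole sum is thus bounded by
$$\frac{FKv^2\gamma^i}{\gamma-\rho}\Big(\frac2{\gamma-\rho}+\frac1{1-\gamma}+1\Big)\le B\gamma^i.\qquad∎$$

## 3. MSE Bounds

Write $\ell=t+n$ with $t\ge0$ and $n\ge1$. Let $Y_i=m^{-1}\sum_jf(X_i^{(j)})$ for $0\le i<\ell$, and $Y_i=Y_0$ for $i<0$. For a probability vector $w=(w_j)_{j\ge0}$ put
$$Y^w_i=\sum_jw_jY_{i-j},\qquad r_i(w)=Y^w_{\ell-1-i}-Y^w_{t-1-i},\qquad D(w)=\sum_{i\ge0}\rho^i|r_i(w)|.$$

**Algorithm 3.1 (FW: fitted weights).**

1. Find $\hat w$ minimizing $D(w)$ subject to $\sum_{j>i}w_j\le v\rho^{i+1}$ for all $i\ge0$.
2. Return $\tilde I_{t,n}=n^{-1}\sum_{i=t}^{\ell-1}Y_i^{\hat w}$.

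Moving all mass beyond $\ell-1$ to $\ell-1$ preserves the constraints and changes no $Y^w_i$. Also $r_i=0$ for $i\ge\ell-1$. Step 1 is therefore a linear program with $O(\ell)$ variables and constraints. We take its lexicographically smallest solution $w$.

**Theorem 3.2 (MSE Bound).** *Under Assumption 2.1, for all $m,n\ge1$, $t\ge0$ and $\gamma\in(\rho,1)$,*
$$\|\tilde I_{t,n}-I\|\le\frac{\sigma}{\sqrt{mn}}+\frac Fn\Big(\frac{M_1}{\sqrt m}+M_2\gamma^t\Big),$$
*where*
$$M_1=\frac{27v^2}{(1-\rho)^3},\qquad M_2=\frac{8v^4}{(\gamma-\rho)^3(1-\gamma)^2}.$$

To state how sharp this is, define
$$T(\delta)=\frac{\log(1/\delta)}{\log(1/\rho)},$$
and let $\mathcal M_S$ consist of the models in $\mathcal M$ with $\sigma\le S$.

**Theorem 3.3 (Minimax MSE).** *Let $T_m=T(m^{-1/2})$.*

*(a) For all $m,\ell\ge1$, every general estimator has $\sup_{\mathcal M}MSE\ge c^{-1}\rho^{2\ell}$. If $\ell\le T_m$, Algorithm 3.1 with $n=1$ has $\sup_{\mathcal M}MSE\le c\,\ell^6\rho^{2\ell}$.*

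*(b) Fix $S\in(0,1]$. If $m\to\infty$ and $(\ell-T_m)/\log\log m\to\infty$, then*
$$\inf_{\hat I}\ \sup_{\mathcal M_S}MSE(\hat I)=(1+o(1))\frac{S^2}{m(\ell-T_m)},$$
*where the infimum is over output estimators. Algorithm 3.1 attains this risk.*

**Remark 3.4.** Part (b) gives burn-in a meaning that does not refer to convergence of the chain. In the worst case an output estimator loses the first $T_m$ steps of every run, and it need lose nothing else. Neither $\gamma$ nor $S$ enters the algorithm.

*Proof of Theorem 3.2.* For a sequence $y$, let $A(y)=n^{-1}\sum_{i=t}^{\ell-1}y_i$. Shifting the window back one step at a time gives
$$A(y)-A(y_{\cdot-j})=\frac1n\sum_{0\le i<j}(y_{\ell-1-i}-y_{t-1-i}).$$
Take $y=Y^{\hat w}$ and average over $j$ with the weights $q$ of Lemma 2.4:
$$A(Y^{\hat w})-A(Y^{\hat w*q})=\frac1n\sum_{i\ge0}\Big(\sum_{j>i}q_j\Big)r_i(\hat w).$$
The same identity holds with $q$ and $\hat w$ exchanged, and $\hat w*q=q*\hat w$. Both vectors satisfy the constraints, so $D(\hat w)\le D(q)$. Subtracting the two identities,
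$$|\tilde I_{t,n}-A(Y^q)|\le\frac vn\big(D(\hat w)+D(q)\big)\le\frac{2v}nD(q).\tag{3.1}$$

It remains to study the nonrandom weights $q$. We have $\operatorname{Var}Y_i\le F^2v/m$. Lemma 2.4 and Minkowski's inequality give $\|Y_i^q-I\|\le B\gamma^i+F\sqrt{v/m}$ for all $i<\ell$. Therefore
$$\|D(q)\|\le\frac{2B\gamma^t}{\gamma-\rho}+\frac{2F\sqrt{v/m}}{1-\rho}.\tag{3.2}$$

The bias of $A(Y^q)$ is at most $B\gamma^t/(n(1-\gamma))$. For its standard deviation, note that $A(Y^q)$ is a mixture of averages of $Y$ over windows of length $n$, and that terms with negative index are constant. Lemma 2.3 and independence of the runs yield
$$\|A(Y^q)-I\|\le\frac\sigma{\sqrt{mn}}+\frac{23Fv^2}{(1-\rho)^3n\sqrt m}+\frac{B\gamma^t}{n(1-\gamma)}.\tag{3.3}$$
Combine (3.1)–(3.3), using $\frac1{1-\gamma}+\frac{4v}{\gamma-\rho}\le\frac{4v}{(1-\gamma)(\gamma-\rho)}$. ∎

On $\mathcal M$ we have $F\le1+\sqrt v$, and $\sigma$ is bounded by Lemma 2.3. The choice $\gamma=\rho+\rho(1-\rho)/(t+2)$ gives $\gamma^t\le e\rho^t$, and so
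$$\|\tilde I_{t,n}-I\|\le\frac\sigma{\sqrt{mn}}+\frac cn\big(m^{-1/2}+(t+2)^3\rho^t\big)\quad\text{on }\mathcal M.\tag{3.4}$$

The lower bounds use a killed chain, which we call a clock. Its first case modifies an example of Qin and Hobert [15, Theorem 5].

**Lemma 3.5.** *There is $c_0\in(0,1]$ with the following property. For every $t\ge1$ there are a finite set $H$, a substochastic matrix $Q$ on $H$, a subset $C_H$, a function $V\ge1$ on $H$ and a point $h_0$ with $V(h_0)\le K/\lambda$, such that, with $d=1-Q1$ and $s_n=Q^n1(h_0)$:*

*(i) $QV+d\le\lambda V$ outside $C_H$, while $QV+d\le K$ and $d\ge\tilde\beta$ on $C_H$. If $\tilde\beta=1$, then $C_H=\emptyset$.*

*(ii) $s_t\ge c_0\rho^t$ and $\sum_ns_n\le1/(1-\rho)$.*

*Proof.* If $\rho>\lambda$, take $H=\{0,\dots,k\}$, $V(h)=\lambda^{-h}$, $C_H=\{0\}$ and $h_0=0$. Put $Q(h,h-1)=1$ for $h\ge1$, and
$$Q(0,k-1)=(1-\tilde\beta)(1-\theta),\qquad Q(0,k)=(1-\tilde\beta)\theta.$$
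Then (i) holds with equalities. Since $\kappa(\rho)=1$, the function $\rho^{-h}$ is an eigenfunction of $Q$ with eigenvalue $\rho$. Hence $\rho^{k+n}\le s_n\le\rho^n$, and we take $c_0=\rho^k$.

If $\rho=\lambda$, take $H=\{h_0,1,\dots,t\}$, $C_H=\emptyset$, $V(h_0)=K/\lambda$ and $V(h)=\lambda^{-h}$ for $1\le h\le t$. Let $c_0=\min\{1,K-1\}$. The nonzero entries of $Q$ are $Q(h_0,t)=c_0\lambda^t$ and $Q(h,h-1)=1$ for $2\le h\le t$. Then (i) holds, $s_n=c_0\lambda^t$ for $1\le n\le t$, and $s_n=0$ for $n>t$. ∎

Condition (i) is what Assumption 2.1 requires when the killed mass is redistributed according to a measure $\nu$ concentrated on $\{V=1\}$.

**Lemma 3.6.** *For every $\ell\ge1$ there are two models in $\mathcal M$, differing only in $P$, whose runs of length $\ell$ have the same law, regeneration indicators included, and whose means satisfy $I_+=-I_-\ge c_1\rho^\ell$.*

*Proof.* Use the clock with $t=\ell$. The states are a point $o$ and the pairs $(h,a)$ with $h\in H$ and $a\in\{0,\dots,\ell-1,+,-\}$. Put $x=o$, $V(o)=1$ and $V(h,a)=V(h)$. Let $C$ contain $o$ and the pairs with $h\in C_H$. Let $f(h,\pm)=\pm1$, and $f=0$ elsewhere.

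From $o$ the chain moves to $(h_0,0)$ with probability $p$, and otherwise stays. From $(h,a)$ it moves to $o$ with probability $d(h)$, and to $(h',a')$ with probability $Q(h,h')$. Here $a'=a+1$ for $0\le a<\ell-1$, and $a'=a$ for $a=\pm$. For $a=\ell-1$, take $a'=+$ in the first model and $a'=-$ in the second.

Fix $0<p\le\lambda(K-1)/K$, with $p\le1-\tilde\beta$ if $\tilde\beta<1$. Assumption 2.1 then holds with $\nu=\delta_o$ if $\tilde\beta<1$, and with $\nu=P(o,\cdot)$ if $\tilde\beta=1$. If (A.3) is required, also take $p\le1-\beta$.

The kernels differ only at states with $a=\ell-1$, which cannot be reached before time $\ell$. A cycle from $o$ to $o$ has mean length $1+p\sum_ns_n\le2/(1-\rho)$. It visits a signed state with probability $ps_\ell$. Hence $I_+=-I_-\ge pc_0(1-\rho)\rho^\ell/2$. ∎

In the next construction the clock hides the mean completely for $t$ steps.

**Lemma 3.7.** *Let $t\ge1$ and $|\eta|\le c_0\rho^t/t$. There is a model in $\mathcal M$ with $f(x)=0$, $I=\eta$ and $\sigma^2=1-\eta^2$, in which $f(X_1),f(X_2),\dots$ are independent random signs. The first $t$ have mean $0$, and all later ones have mean $\eta$.*

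*Proof.* There are two *dead* states $\dagger_\pm$, with $V=1$ and $f=\pm1$. Put $\nu(\dagger_\pm)=(1\pm\eta)/2$. The *live* states are pairs $(h,\omega)$, where $h\in H$ and $\omega$ is a finite word of signs. On them $V=V(h)$, and $f$ is the last sign of $\omega$, or $0$ for the empty word. The set $C$ consists of the dead states and the live states with $h\in C_H$. The start is $(h_0,\emptyset)$.

From a dead state the chain moves according to $\nu$. From $(h,\omega)$ it moves according to $\nu$ with probability $d(h)$, and to $(h',\omega\xi)$, $\xi=\pm1$, with probability $Q(h,h')(1+\xi z(\omega))/2$. For any function $z$ with values in $[-1,1]$, the model is in $\mathcal M$ and $\pi=\nu$. This gives the stated $I$ and $\sigma^2$.

Put $z=\eta$ on words of length at least $t$. Then each sign after time $t$ has conditional mean $\eta$ given the past. For a word $\omega$ of length $n-1<t$, define recursively, starting from $\Lambda(\emptyset)=1$,
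$$y(\omega)=s_n\Lambda(\omega),\qquad z(\omega)=-\eta\,\frac{1-y(\omega)}{y(\omega)},\qquad\Lambda(\omega\xi)=\Lambda(\omega)(1+\xi z(\omega)).$$
Suppose inductively, for some $n\le t$, that $|z|\le1$ on words shorter than $n-1$, that the first $n-1$ signs are uniformly distributed, and that $\Lambda\ge1-(n-1)/t$ on words of length $n-1$.

The clock moves independently of the word. So the probability that the first $n-1$ signs form $\omega$ and $X_n$ is live equals $s_n2^{-(n-1)}\Lambda(\omega)$. Thus $y(\omega)$ is the conditional probability that $X_n$ is live given these signs, and $y(\omega)\le1$. Also $y(\omega)\ge s_t/t$, which is positive and at least $|\eta|$. Hence $|z(\omega)|\le1$.

The $n$th sign has conditional mean $yz+(1-y)\eta=0$. Finally,
$$\Lambda(\omega\xi)=\Lambda(\omega)-\xi\eta\,\frac{1-y(\omega)}{s_n}\ge\Lambda(\omega)-\frac1t,$$
which completes the induction. ∎

For small $\delta$ define
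$$t_-(\delta)=\Big\lfloor T(\delta)-\frac{\log(T(\delta)/c_0)}{\log(1/\rho)}\Big\rfloor,\qquad t_+(\delta)=\Big\lceil T(\delta)+\frac{3\log(T(\delta)+2)}{\log(1/\rho)}\Big\rceil.$$
Both equal $T(\delta)+O(\log\log(1/\delta))$, and
$$\delta\le c_0\rho^{t_-}/t_-,\qquad(t_++2)^3\rho^{t_+}=O(\delta).\tag{3.5}$$

*Proof of Theorem 3.3.* (a) An estimator has the same law in both models of Lemma 3.6, so its MSE is at least $I_+^2$ in one of them. The upper bound is (3.4) with $t=\ell-1$, because $m^{-1/2}\le\rho^\ell$.

(b) Let $\delta=m^{-1/2}$. For the upper bound take $t=t_+(\delta)$, so that $n\sim\ell-T_m\to\infty$. By (3.4) and (3.5), the root mean square error is at most $(S+O(n^{-1/2}))/\sqrt{mn}$.

For the lower bound use Lemma 3.7 with $t=t_-(\delta)$ and $|\eta|\le\delta$, and multiply $f$ by $S$. These models lie in $\mathcal M_S$ and have $I=S\eta$. The output amounts to $N=m(\ell-1-t)$ independent signs of mean $\eta$, together with independent variables whose law does not involve $\eta$. Its Fisher information is $N/(1-\eta^2)$.

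The van Trees inequality [5] bounds the Bayes risk for $\eta$ below by the reciprocal of the sum of the mean Fisher information and the information of the prior. The squared cosine prior on $[-\delta,\delta]$ has information less than $10/\delta^2$. Therefore
$$\sup_{\mathcal M_S}MSE\ge\frac{S^2}{N/(1-\delta^2)+10m}=(1+o(1))\frac{S^2}{m(\ell-T_m)}.\qquad∎$$

## 4. Confidence Estimation

We now return to (1.2), required to hold on all of $\mathcal M$.

**Theorem 4.1 (Confidence Estimation).** *There are $c<\infty$ and $\varepsilon_0>0$ such that the following holds for $0<\varepsilon<\varepsilon_0$ and $0<\alpha\le1/8$.*

*(a) If $\ell\le T(\varepsilon)-c$, no general estimator satisfies (1.2) on $\mathcal M$, whatever the number of runs.*

*(b) If $T(\varepsilon)+c\log\log(1/\varepsilon)\le\ell\le\varepsilon^{-2}$, the smallest number $m^*$ of runs for which some output estimator satisfies (1.2) on $\mathcal M$ obeys*
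$$\frac1c\,\frac{\log(1/\alpha)}{\varepsilon^2(\ell-T(\varepsilon))}\le m^*\le c\,\frac{\log(1/\alpha)}{\varepsilon^2(\ell-T(\varepsilon))}.$$
*The upper bound is attained by a median of independent copies of Algorithm 3.1.*

**Remark 4.2 (Total cost).** For fixed $a>0$ and $\ell\sim(1+a)T(\varepsilon)$, the total cost $m^*\ell$ has order $(1+1/a)\varepsilon^{-2}\log(1/\alpha)$. The runs in [13] can thus be shortened to within any factor greater than one of the minimum, without changing the order of the total cost.

*Proof of Theorem 4.1.* (a) For $c$ large, the models of Lemma 3.6 have $I_+>\varepsilon$. The intervals $[I_\pm-\varepsilon,I_\pm+\varepsilon]$ are then disjoint, and one law cannot give each of them probability at least $7/8$.

(b) *Upper bound.* Take $t=t_+(\varepsilon)$. For $c$ large, $n=\ell-t\ge(\ell-T(\varepsilon))/2$, and $n$ exceeds any given constant when $\varepsilon$ is small. By (3.4) and (3.5), Algorithm 3.1 applied to $m_0$ runs has
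$$\|\tilde I_{t,n}-I\|\le\frac{c_2}{\sqrt{m_0n}}+\frac\varepsilon6.$$
With $m_0=\lceil36c_2^2/(n\varepsilon^2)\rceil$, Chebyshev's inequality bounds its failure probability by $1/9$.

Now apply the median trick [10, 14], as in [13]. By the Chernoff bound, the median of an odd number $r$ of independent copies fails with probability at most $(32/81)^{r/2}$. This is at most $\alpha$ for $r\ge2.16\log(1/\alpha)$. Since $n\varepsilon^2\le1$, the number $rm_0$ of runs has the stated order.

*Lower bound.* Use Lemma 3.7 with $\eta=\pm2\varepsilon$ and $t=t_-(2\varepsilon)$. The two output laws have Hellinger affinity $(1-4\varepsilon^2)^{N/2}$, where $N=m(\ell-1-t)$. The event $\{\hat I>0\}$ has probability at least $1-\alpha$ under one law and at most $\alpha$ under the other. By the Cauchy–Schwarz inequality, the affinity is at most $2\sqrt\alpha$. Hence, for small $\varepsilon$,
$$N\ge\frac{\log(1/(4\alpha))}{-\log(1-4\varepsilon^2)}\ge\frac{\log(1/\alpha)}{24\varepsilon^2}.$$
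Finally, $\ell-1-t\le2(\ell-T(\varepsilon))$ for $c$ large. ∎

## 5. A Toy Example: Nearly Periodic Cycles

Could a better convergence bound, or a better fixed weighting, replace the fitting step? Consider estimators $\sum_{i=0}^{\ell-1}w_iY_i$ with nonrandom real weights summing to one. Let $\Delta(w)$ be the supremum of the absolute bias over the models in $\mathcal M$ that also satisfy (A.3). For every $m$, it is a lower bound on the worst-case root mean square error. In this section constants may also depend on $\beta$.

**Theorem 5.1.** *Suppose $0<\beta\le\min\{\tilde\beta,1/2\}$ and $L:=\lfloor1+\log K/\log(1/\lambda)\rfloor\ge15$.*

*(a) For the weights of (1.1), $\Delta(w)\ge c\,n^{-1}\exp(-107\beta t/L^3)$ with $c>0$.*

*(b) For all weights, $\Delta(w)\ge\exp(-4\ell/L)$.*

*(c) If $107\beta/L^3<\log(1/\rho)$, there are $c>0$ and $\rho'>\rho$ such that $\Delta(w)\ge c(\rho')^\ell$ for all $\ell$ and all weights.*

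**Remark 5.2.** By (2.1), the optimal coefficient of $\log(1/\varepsilon)$ in the run length satisfies
$$\frac1{\log(1/\rho)}\le\frac1{\log(1/\lambda)}+\frac{L+1}{\log(1/(1-\tilde\beta))},$$
where the last term is $0$ if $\tilde\beta=1$. Fix $\lambda,\tilde\beta,\beta$ and let $K$ grow. The condition in (c) eventually holds, so all fixed weights are suboptimal. Ordinary burn-in needs a coefficient of at least $L^3/(107\beta)$, against the optimal $O(L)$. If $\tilde\beta=1$, the optimal coefficient does not depend on $K$, while fixed weights need at least $L/4$.

*Proof of Theorem 5.1.* Let $W(\zeta)=\sum_iw_i\zeta^i$. Consider the chain on $\{0,\dots,L-1\}$ that moves from $h\ge1$ to $h-1$, and from $0$ to $j-1$ with probability $p_j$, where $p_1\ge\beta$. Take $V(h)=\lambda^{-h}\le K$, $C=\{0\}$ and $x=L-1$. Conditions (A.1)–(A.3) hold, with $\tilde\beta\nu$ any part of $P(0,\cdot)$ that has total mass $\tilde\beta$ and mass at least $\beta$ at $0$.

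Suppose that $\zeta\ne1$ solves
$$\zeta^L=\sum_{j=1}^Lp_j\zeta^{L-j}.\tag{5.1}$$
Then $|\zeta|<1$ because $p_1>0$, and $\phi(h)=\zeta^{L-1-h}$ is an eigenfunction with eigenvalue $\zeta$. It satisfies $|\phi|\le1$, $\phi(x)=1$ and $\pi\phi=0$. Taking for $f$ the real part of a suitable unimodular multiple of $\phi$ shows that
$$\Delta(w)\ge|W(\zeta)|.\tag{5.2}$$
Put $b=\beta/(1-\beta)\le1$.

(a) We quantify Baxendale's example [1, Section 3.1], in which $p_1=\beta$ and $p_L=1-\beta$. For $z=1/\zeta$, equation (5.1) reads $z^L=1+b(1-z)$. Let $\omega$ be the $L$th root of unity with smallest positive argument. On the disc $|z-\omega|\le1/L$ we have $0<|1-z|\le7.29/L<1/2$. The map $z\mapsto\omega(1+b(1-z))^{1/L}$ sends this disc into itself, since $2^{1/L}-1\le1/L$. So it has a fixed point $z$, which solves the equation.

As $|z|>1$, we have $2\operatorname{Re}(1-z)\le|1-z|^2$. Hence $|z|^{2L}\le1+b(1+b)|1-z|^2$. Using $b(1+b)\le4\beta$, the root $\zeta_0=1/z$ satisfies $|\zeta_0|\ge\exp(-107\beta/L^3)$. For the weights of (1.1), $|W(\zeta_0)|\ge|\zeta_0|^t(1-|\zeta_0|)/(2n)$.

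(b) Let $r=\lfloor L/2\rfloor$, so that $r\ge7$ and $r\ge7L/15$. Define
$$\Phi(\zeta)=-\zeta^r-\frac{b\,\zeta^{2r-1}}{1+\zeta+\dots+\zeta^{r-1}},\qquad E=\Phi^{-1}([0,1]).$$
If $\Phi(\zeta)=a\in[0,1]$, then $\zeta$ solves (5.1) with $p_1=\beta$, $p_r=(1-\beta)(1-a)$ and $p_{2r}=(1-\beta)a$. Also $\Phi(1)\in[-8/7,-1]$, so $1\notin E$. By (5.2), $|W|\le\Delta(w)$ on $E$.

Let $g$ be the Green function of the complement of $[0,1]$ with pole at infinity. Then $g(-y)=2\log(\sqrt y+\sqrt{1+y})\le1.86$ for $0<y\le8/7$. The function $\log|W|-(\ell/r)\,g\circ\Phi$ is subharmonic outside $E$ and tends to $-\infty$ at infinity. The maximum principle, applied at $\zeta=1$, gives $\log\Delta(w)\ge-1.86\,\ell/r\ge-4\ell/L$.

(c) Fix $i<\ell$ and take the clock with $t=\max\{i,1\}$, started at $h_0$. Attach a time counter, and send the killed mass to an absorbing state $o\in C$, with $V(o)=1$ and $\nu=\delta_o$. Let $f$ be the indicator of the live states with counter $i$. Then $I=0$, and the absolute bias is at least $c_0|w_i|\rho^i$. Hence $|W|\le\ell\Delta(w)/c_0$ on the disc $U=\{|\zeta|\le\rho\}$.

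By assumption, $|\zeta_0|>\rho$. Let $p_1=1-p_L$ range over a short interval starting at $\beta$, and follow the root $\zeta_0$ continuously. Since $p_1=(\zeta^L-1)/(\zeta^{L-1}-1)$, the root traces a nondegenerate arc $\Gamma$ in $\{\rho<|\zeta|<1\}$. By (5.2), $|W|\le\Delta(w)$ on $\Gamma$.

Let $g_1$ be the Green function of the complement of $U\cup\Gamma$ with pole at infinity. The harmonic function $\log(|\zeta|/\rho)-g_1(\zeta)$ is nonnegative and has positive boundary values on $\Gamma$. So $g_1(1)<\log(1/\rho)$. The Bernstein–Walsh inequality [17, Theorem 5.5.7] gives
$$1=|W(1)|\le e^{\ell g_1(1)}\max_{U\cup\Gamma}|W|\le e^{\ell g_1(1)}\,\ell\Delta(w)/c_0.$$
Any $\rho'$ strictly between $\rho$ and $e^{-g_1(1)}$ will do. ∎

## 6. Concluding Remarks

Under Assumption 2.1, the run length needed for estimation is governed by the tail of the regeneration time. This remains true when the chain converges much more slowly, or is periodic, and when regenerations cannot be observed. Slow oscillating modes can be cancelled using only the observed values of $f$.

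The bounds are worst-case statements for fixed drift parameters, and particular chains may allow shorter runs. The constants $M_1$ and $M_2$ have not been optimized. We have not determined whether the $\log\log(1/\varepsilon)$ term is needed. The lower bound on the length of runs covers general estimators, whereas the lower bounds on their number are proved only for output estimators.

## References

1. Baxendale, P. H. (2005). Renewal theory and computable convergence rates for geometrically ergodic Markov chains. *Ann. Appl. Probab.* 15, 700–738.
2. Bednorz, W. (2013). The Kendall's theorem and its application to the geometric ergodicity of Markov chains. arXiv:1301.1481.
3. Brown, A. (2024). A non-asymptotic error analysis for parallel Monte Carlo estimation from many short Markov chains. Preprint.
4. Chan, K. S. and Yue, H. (1996). Asymptotic efficiency of the sample mean in Markov chain Monte Carlo schemes. *J. R. Stat. Soc. B* 58.
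5. Gill, R. D. and Levit, B. Y. (1995). Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli* 1, 59–79.
6. Glynn, P. W. and Heidelberger, P. (1992). Analysis of initial transient deletion for parallel steady-state simulations. *SIAM J. Sci. Stat. Comput.* 13.
7. Hervé, L. and Ledoux, J. (2013). Approximating Markov chains and V-geometric ergodicity via weak perturbation theory. arXiv:1309.2857.
8. Jacob, P. E., O'Leary, J. and Atchadé, Y. F. (2020). Unbiased Markov chain Monte Carlo methods with couplings. *J. R. Stat. Soc. B* 82, 543–600.
9. Jerison, D. C. (2019). Quantitative convergence rates for reversible Markov chains via strong random times. arXiv:1908.06459.
10. Jerrum, M. R., Valiant, L. G. and Vazirani, V. V. (1986). Random generation of combinatorial structures from a uniform distribution. *Theoret. Comput. Sci.* 43, 169–188.
11. Juditsky, A. and Nemirovski, A. (2009). Nonparametric denoising of signals with unknown local structure, I: Oracle inequalities. *Appl. Comput. Harmon. Anal.* 27, 157–179.
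12. Łatuszyński, K., Miasojedow, B. and Niemiro, W. (2013). Nonasymptotic bounds on the estimation error of MCMC algorithms. *Bernoulli* 19, 2033–2066.
13. Łatuszyński, K. and Niemiro, W. (2009). Rigorous confidence bounds for MCMC under a geometric drift condition. arXiv:0908.2098.
14. Niemiro, W. and Pokarowski, P. (2009). Fixed precision MCMC estimation by median of products of averages. *J. Appl. Probab.* 46, 309–329.
15. Qin, Q. and Hobert, J. P. (2020). On the limitations of single-step drift and minorization in Markov chain convergence analysis. arXiv:2003.09555.
16. Roberts, G. O. and Tweedie, R. L. (1999). Bounds on regeneration times and convergence rates for Markov chains. *Stochastic Process. Appl.* 80, 211–229.
17. Ransford, T. (1995). *Potential Theory in the Complex Plane.* Cambridge University Press.
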